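\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,cite,hyperref}

\newtheorem{formula}{}[section]
\newtheorem{corollary}[formula]{Corollary}
\newtheorem{remark}[formula]{Remark}
\newtheorem{lemma}[formula]{Lemma}
\newtheorem{proposition}[formula]{Proposition}
\newtheorem{theorem}[formula]{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfj}{\mathbf{j}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bil}{Bil}

\title{A short proof that the Delsarte and Ratio-type linear programming
bounds coincide for rank-metric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

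\begin{document}
\maketitle

\begin{abstract}
The size of a rank-metric code can be bounded by Delsarte's linear program (LP)
and by the Ratio-type LP of spectral graph theory. Abiad, Khramova, Polak and
Zullo proved that for codes in $\Fq^{n\times m}$ with minimum distance $d$,
where $1\le d\le n\le m$, both programs have optimum $q^{m(n-d+1)}$.

We give a short, self-contained proof of this theorem. Averaging the puncturing
argument behind the Singleton bound produces an optimal solution of the
Ratio-type LP. The proof needs no formula for an eigenvalue or a multiplicity,
no $q$-identity, and no prior knowledge of the Delsarte optimum. We also record
brief proofs of the same authors' semidefinite programming inequality and of
their non-existence results for perfect sum-rank-metric codes of minimum
distance $3$ or $4$.
\end{abstract}

\section{Introduction}

A rank-metric code is a set of matrices over a finite field in which any two
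members differ by a matrix of large rank. Such codes go back to
Delsarte~\cite{D78} and Gabidulin~\cite{G85}. They form one extreme of the
family of sum-rank-metric codes~\cite{BGR}, with Hamming-metric codes at the
other.

Two linear programs are used to bound the size of these codes. Delsarte's
LP~\cite{D73} is built from an association scheme. The Ratio-type bound of
Abiad, Coutinho and Fiol~\cite{ACF}, which Fiol~\cite{F20} cast as an LP, uses
only the spectrum of a graph. They were brought to the sum-rank metric
in~\cite{AGKP} and~\cite{AKR}, respectively, and in general their optima $D$
and $\RT$ differ. Answering a question from~\cite{AAR,AGKP}, Abiad, Khramova,
Polak and Zullo~\cite[Theorem 3.2]{AKPZ} showed that in the rank metric
\[
D=\RT=q^{m(n-d+1)}\qquad(1\le d\le n\le m).
\]

Their proof, the only one we know of, takes the value of $D$ from
Wei{\ss}~\cite[Theorem 5.1.1]{W22}; see also~\cite{SW}. It substitutes the
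eigenvalues and multiplicities of the bilinear forms graph into Fiol's bound,
and rearranges the resulting $q$-products until they become the multiplicities
of a smaller bilinear forms graph. A code of size $q^{m(n-d+1)}$ then forces
equality. Of these ingredients we keep only the code. This paper contains the
following.
\begin{itemize}
\item We prove the theorem for all parameters through the chain
\[
q^{m(n-d+1)}\le D\le \RT\le q^{m(n-d+1)},
\]
each link of which takes a few lines from the definitions. For the last link,
we observe that puncturing gives an orthogonal projection whose trace is the
Singleton bound, and that the average of these projections is feasible for the
Ratio-type LP.
\item From the same projections we recover the optimal polynomial found
in~\cite{AKPZ}, as well as the inequalities $D\le\RT\le q^{t-d+1}$ for
Hamming-metric codes of length $t\ge d$.
\item Independently, we give brief proofs of the semidefinite programming (SDP)
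inequality of~\cite{AKPZ} and of its non-existence results for minimum distance
$3$ or $4$. One of these, on maximum sum-rank distance (MSRD) codes with $t$
blocks of size $2\times2$, holds for $t\ge q$ rather than for $t\ge q-1$.
\end{itemize}

The tools are classical. Averaging over cliques is the idea behind Delsarte's
clique--coclique bound~\cite[Theorem 3.9]{D73} and Lov\'asz's comparison of the
theta number with fractional clique covers~\cite{L79}, and sums over subspaces
are central to~\cite{D76,D78}. The inequality $D\le\RT$ is weak duality. It is
derived for Hamming graphs in~\cite[Lemma 3.3]{AKPZ} by placing the theta number
between the two bounds~\cite{S79,F20}; see~\cite{GMP} for the comparison of the
theta number with the Ratio-type bound in all regular graphs. The recent
paper~\cite{ACKJT} identifies a different polynomial bound with Delsarte's LP
for anticodes in distance-regular graphs, and applies it to rank-metric
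anticodes. Our contribution is the observation that the clique average is itself
a solution of Fiol's program, which makes the spectral computation unnecessary.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the two programs. Section~\ref{sec:equiv}
proves their equivalence in the rank metric (Theorem~\ref{thm:main}) and then
turns to the Hamming metric. Sections~\ref{sec:sdp} and~\ref{sec:nonex}, which
are not needed for Theorem~\ref{thm:main}, treat the SDP bound and the
non-existence results. Section~\ref{sec:concl} closes with a comment on the
scope of the method.

\section{Preliminaries and existing bounds}\label{sec:prelim}

We first fix notation for the rank-metric space and its graph, and then write
down the two programs to be compared.

\subsection{Rank-metric codes and the bilinear forms graph}\label{ssec:graph}

Let $q$ be a prime power and let $1\le d\le n\le m$. Put
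$\Omega=\Fq^{n\times m}$ and $N=|\Omega|$. The \textbf{rank distance} of
$X,Y\in\Omega$ is $\rk(X-Y)$. For $0\le i\le n$, let $A_i$ be the real matrix
indexed by $\Omega$ whose $(X,Y)$ entry is $1$ if $\rk(X-Y)=i$ and $0$
otherwise. The \textbf{bilinear forms graph} $\Bil_q(n,m)$ has adjacency matrix
$A=A_1$. We write $\one$ and $J$ for the all-ones vector and matrix.

This graph is distance-regular~\cite[Section 9.5]{BCN}, a fact we use in the
form
\begin{equation}\label{eq:span}
\spn\{I,A,\dots,A^k\}=\spn\{A_0,A_1,\dots,A_{\min(k,n)}\}\qquad(k\ge0).
\end{equation}
To see this, note that the isometries $X\mapsto GXH+Z$, with $G$ and $H$
invertible, are transitive on the pairs at any given distance. Hence $A^k$ is a
combination of the $A_i$. A matrix of rank $i$ is a sum of $i$ matrices of rank
one, and of no fewer. So $A^k$ involves no $A_i$ with $i>k$, and it does involve
$A_k$ if $k\le n$. This gives~\eqref{eq:span}.

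In particular, the polynomials in $A$ form a space of dimension $n+1$, so $A$
has $n+1$ distinct eigenvalues $\theta_0>\dots>\theta_n$. The orthogonal
projection $E_j$ onto the $\theta_j$-eigenspace is a polynomial in $A$, and the
\textbf{second eigenmatrix} $Q$ is defined by
\begin{equation}\label{eq:Q}
N E_j=\sum_{i}Q_{ij}A_i .
\end{equation}
Since the graph is connected and regular, $E_0=J/N$. Thus $Q_{i0}=1$ for all $i$.

\subsection{The Ratio-type LP bound}

Let $m(\theta_j)$ be the multiplicity of $\theta_j$. The \textbf{Ratio-type LP}
minimizes $\sum_j m(\theta_j)f(\theta_j)$ over the real polynomials $f$ of
degree at most $d-1$ with $f(\theta_0)=1$ and $f(\theta_j)\ge0$ for all
$j$~\cite[Definition 3.1]{F20}. (In~\cite[Eq.~(5)]{AKPZ} the variables are the
values $f(\theta_j)$, and the degree condition is written as the vanishing of
Newton's divided differences of orders $d,\dots,n$.) The numbers $f(\theta_j)$
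are the eigenvalues of $F=f(A)$. By~\eqref{eq:span}, the program therefore reads
\begin{equation}\label{eq:RT}
\boxed{
\begin{array}{ll}
\text{minimize} & \tr F\\
\text{subject to} & F\in\spn\{A_0,\dots,A_{d-1}\},\\
& F\one=\one,\\
& F\text{ is positive semidefinite.}
\end{array}}
\end{equation}
We denote its optimum by $\RT$.

\subsection{The Delsarte LP bound}

\textbf{Delsarte's LP}~\cite{D73}, in the row vector $\bfa=(a_0,\dots,a_n)$, is
\begin{equation}\label{eq:Del}
\boxed{
\begin{array}{ll}
\text{maximize} & \sum_i a_i\\
\text{subject to} & \bfa\ge\mathbf{0},\quad \bfa Q\ge\mathbf{0},\\
& a_0=1,\quad a_i=0\ \text{ for }0<i<d.
\end{array}}
\end{equation}
We denote its optimum by $D$. The entries of $Q$ can be computed by a
recurrence~\cite[Section 2.4.2]{AKPZ}, but we only need their
definition~\eqref{eq:Q}.

\section{Equivalence of the LP bounds}\label{sec:equiv}

\subsection{Rank-metric case}

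Write $M=q^{m(n-d+1)}$. We prove three inequalities, beginning with the one that
replaces the computation in~\cite{AKPZ}.

\begin{lemma}\label{l:average}
We have $\RT\le M$.
\end{lemma}

\begin{proof}
Let $U$ be a $(d-1)$-dimensional subspace of $\Fq^n$. The matrices with all
columns in $U$ form a subgroup of $\Omega$ of order $s=q^{m(d-1)}$ and index
$M$. Define
\[
(P_U)_{XY}=\begin{cases}
1/s & \text{if $U$ contains the column space of $X-Y$,}\\
0 & \text{otherwise.}
\end{cases}
\]
This matrix is block diagonal, with one $s\times s$ block $J/s$ for each of the
$M$ cosets. Hence it is positive semidefinite, fixes $\one$, and has trace $M$.
The average $F$ of the matrices $P_U$, over all choices of $U$, inherits these
three properties.

Now $sF_{XY}$ is the proportion of the subspaces $U$ that contain the column
space of $X-Y$. It depends only on $\rk(X-Y)$, because $\mathrm{GL}_n(q)$ is
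transitive on the subspaces of each dimension, and it is zero if
$\rk(X-Y)\ge d$. So $F\in\spn\{A_0,\dots,A_{d-1}\}$, and $F$ is feasible
for~\eqref{eq:RT} with value $M$.
\end{proof}

\begin{lemma}\label{l:duality}
We have $D\le\RT$.
\end{lemma}

\begin{proof}
Let $\bfa$ be feasible for~\eqref{eq:Del}, and let
$F=\sum_i c_iA_i=\sum_j x_jE_j$ be feasible for~\eqref{eq:RT}. Then $x_0=1$, all
$x_j\ge0$, and $Nc_i=\sum_jQ_{ij}x_j$ by~\eqref{eq:Q}. Since $a_i=0$ for $0<i<d$
and $c_i=0$ for $i\ge d$,
\[
\tr F=Nc_0=N\sum_i a_ic_i=\sum_j(\bfa Q)_j\,x_j\ge(\bfa Q)_0=\sum_i a_i.
\qedhere
\]
\end{proof}

The last inequality comes from the codes of Delsarte~\cite{D78} and
Gabidulin~\cite{G85}. We include the standard argument.

\begin{lemma}\label{l:code}
We have $M\le D$.
\end{lemma}

\begin{proof}
View $\Omega$ as the space of $\Fq$-linear maps $W\to\F_{q^m}$, where $W$ is an
$n$-dimensional $\Fq$-subspace of $\F_{q^m}$. Each of the $M$ polynomials
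$\sum_{i=0}^{n-d}\gamma_iw^{q^i}$ with $\gamma_i\in\F_{q^m}$ defines such a map.
The difference of two distinct polynomials has at most $q^{n-d}$ roots, so its
rank is at least $d$. We obtain a code of size $M$ with all distances at least
$d$.

Let $z$ be its indicator vector and put $a_i=z^\top A_iz/M\ge0$. Then $a_0=1$,
$a_i=0$ for $0<i<d$, and $(\bfa Q)_j=Nz^\top E_jz/M\ge0$ by~\eqref{eq:Q}. So
$\bfa$ is feasible for~\eqref{eq:Del}, with value $z^\top Jz/M=M$.
\end{proof}

The three lemmas give $M\le D\le\RT\le M$, which proves the main result.

\begin{theorem}[{\cite[Theorem 3.2]{AKPZ}}]\label{thm:main}
Let $q$ be a prime power and $1\le d\le n\le m$. For codes in $\Fq^{n\times m}$
with minimum rank distance $d$, Delsarte's LP and the Ratio-type LP have the
same optimum, namely $q^{m(n-d+1)}$.
\end{theorem}

The proof in~\cite{AKPZ} also exhibits an optimal polynomial. Although
Theorem~\ref{thm:main} does not require it, this polynomial can be read off from
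the matrices $P_U$, and so can the eigenvalues. Write $[r]_q=(q^r-1)/(q-1)$.

\begin{proposition}\label{p:poly}
For $0\le r\le n$ put $\tau_r=q^m[r]_q-[n]_q$. Then $\theta_j=\tau_{n-j}$ for
all $j$, and an optimal polynomial for the Ratio-type LP of $\Bil_q(n,m)$ is
\[
f(x)=\prod_{j=n-d+2}^{n}\frac{x-\theta_j}{\theta_0-\theta_j}.
\]
\end{proposition}

\begin{proof}
Define $P_U$ for every subspace $U$, with $s=q^{m\dim U}$, and let $F_r$ be the
average of the $P_U$ with $\dim U=r$. Comparing entries gives
$A+[n]_qI=q^m\sum_LP_L$, where $L$ runs over the one-dimensional subspaces.
Averaging over two subgroups in turn is averaging over their sum, so
$P_LP_U=P_{L+U}$. An $r$-dimensional $U$ contains $[r]_q$ of the subspaces $L$,
and by symmetry every $(r+1)$-dimensional subspace arises equally often as
$L+U$. For $r<n$ we get
\[
(A+[n]_qI)F_r=q^m[r]_q\,F_r+q^m([n]_q-[r]_q)\,F_{r+1},
\]
that is, $(A-\tau_rI)F_r=(\tau_n-\tau_r)F_{r+1}$. As $F_0=I$, it follows that
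\[
F_r=\prod_{i<r}\frac{A-\tau_iI}{\tau_n-\tau_i}.
\]
The matrix $F_n=J/N$ annihilates $\one^\perp$, so $\theta_1>\dots>\theta_n$ are
the numbers $\tau_{n-1}>\dots>\tau_0$. The valency is
$\theta_0=[n]_q(q^m-1)=\tau_n$. Hence $f(A)=F_{d-1}$, the optimal matrix of
Lemma~\ref{l:average}.
\end{proof}

\subsection{Hamming case}

Section~\ref{sec:prelim} applies equally to $\Omega=\Fq^t$ with the Hamming
distance, with $t$ in place of $n$ and with the isometries generated by
translations and monomial maps. We recover~\cite[Lemmas 3.3 and 3.4]{AKPZ}.

\begin{proposition}
In the Hamming space $\Fq^t$ with $1\le d\le t$, we have
$D\le\RT\le q^{t-d+1}$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{l:duality} is unchanged. In the proof of
Lemma~\ref{l:average}, let $U$ run over the sets of $d-1$ coordinates, and
replace column spaces by supports and $\mathrm{GL}_n(q)$ by the symmetric group.
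The vectors supported in $U$ form a subgroup of order $s=q^{d-1}$ and index
$q^{t-d+1}$.
\end{proof}

\section{The Schrijver-type SDP bound}\label{sec:sdp}

From now on $\Omega=\Fq^{n_1\times m_1}\times\dots\times\Fq^{n_t\times m_t}$,
with $1\le n_i\le m_i$, and the distance is the sum of the rank distances of the
$t$ blocks. We write $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$. The
matrices $A_\bfj$, $E_\bfj$ and $Q$ are the Kronecker products of those of the
blocks, so~\eqref{eq:Q} still holds. The Delsarte bound $D$ of~\cite{AGKP} is
given by~\eqref{eq:Del} with indices $\bfj=(j_1,\dots,j_t)$, where $a_\bfj=0$
for $0<j_1+\dots+j_t<d$.

The bound $\SDP$ of~\cite[Section 4]{AKPZ} is the largest trace of a symmetric,
entrywise nonnegative, positive semidefinite matrix $B$ indexed by $\Omega$ such
that $B_{00}=1$, $B_{0u}=B_{uu}$ for all $u$, and $B_{uv}=0$ whenever two
distinct elements of $\{0,u,v\}$ are at distance less than $d$. The following
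proof condenses the one in~\cite{AKPZ} and avoids its appeal to the semidefinite
formulation of $D$ from~\cite{S79}.

\begin{proposition}[{\cite[Propositions 4.1 and 4.2]{AKPZ}}]
Every nonempty code $C\subseteq\Omega$ with all distances at least $d$ satisfies
$|C|\le\SDP\le D$.
\end{proposition}

\begin{proof}
Translate $C$ so that it contains $0$, and let $z$ be its indicator vector. Then
$zz^\top$ is feasible and has trace $|C|$. For any feasible $B$, the vector
$a_\bfj=\tr(A_\bfj B)/\tr B$ is feasible for Delsarte's LP: we have
$(\bfa Q)_\bfj=N\tr(E_\bfj B)/\tr B\ge0$, and the other constraints are
immediate. Its value $\one^\top B\one/\tr B$ is at least $\tr B$. Indeed, if
$e_0$ is the indicator vector of $0$, the Cauchy--Schwarz inequality gives
\[
(\tr B)^2=(e_0^\top B\one)^2\le B_{00}\cdot\one^\top B\one=\one^\top B\one.
\qedhere
\]
\end{proof}

\section{Non-existence results for small minimum distance}\label{sec:nonex}

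Three non-existence results are deduced in~\cite[Corollaries 5.3, 5.9 and
5.11]{AKPZ} from closed forms of the Ratio-type bound. We do not reprove those
closed forms. For the non-existence statements it is enough to know that a ball
of radius one has size
\[
V=1+\sum_{i=1}^t[n_i]_q(q^{m_i}-1).
\]
A code with $d\ge3$ satisfies $|C|\,V\le|\Omega|$, and for $d\in\{3,4\}$ it is
called \textbf{perfect} if equality holds.

\subsection{MSRD codes}

For $\bfn=\bfm=(2,\dots,2)$ and $d=3$, a code is \textbf{MSRD} if it has size
$q^{4(t-1)}$. The use of sphere packing to limit the number of blocks of an MSRD
code is due to~\cite{BGR}.

\begin{proposition}
If $\bfn=\bfm=(2,\dots,2)$ and $t\ge q$, there is no MSRD code with $d=3$.
\end{proposition}

\begin{proof}
Such a code requires $V\le q^4$. But $t(q+1)>q^2+1$, so
$V=1+t(q+1)(q^2-1)>q^4$.
\end{proof}

\begin{remark}
Corollary 5.3 of~\cite{AKPZ} is stated for $t\ge q-1$. The case $t=q-1\ge2$ must
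be excluded: linearized Reed--Solomon codes~\cite{MP} give MSRD codes of every
minimum distance $d\le 2t$ in this space whenever $t\le q-1$.
\end{remark}

\subsection{Perfect codes}

Here the classical divisibility argument suffices, whether or not the code is
additive.

\begin{proposition}\label{p:perfect}
Let $\mu=\min_i m_i$. If $\Omega$ contains a perfect code with $d\in\{3,4\}$,
then $\sum_i[n_i]_q\equiv1\pmod{q^\mu}$.
\end{proposition}

\begin{proof}
The integer $V$ divides $|\Omega|$, so it is a power of the characteristic of
$\Fq$. Since $V\ge q^\mu$, it is divisible by $q^\mu$. On the other hand,
$V\equiv1-\sum_i[n_i]_q\pmod{q^\mu}$.
\end{proof}

As $[n]_q\equiv1\pmod q$ and $[2]_q=q+1$, we obtain~\cite[Theorem 5.7 and
Corollaries 5.9 and 5.11]{AKPZ}.

\begin{corollary}
There is no perfect code with $d\in\{3,4\}$ if $\bfn=(n,1,\dots,1)$,
$\bfm=(m,1,\dots,1)$ and $t\not\equiv1\pmod q$, or if $\bfn=\bfm=(2,\dots,2)$
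and $t(q+1)\not\equiv1\pmod{q^2}$.
\end{corollary}

\section{Concluding remarks}\label{sec:concl}

The two LP bounds agree in the rank metric because the Ratio-type LP contains
the puncturing argument, and Delsarte--Gabidulin codes show that puncturing is
optimal. The first of these facts rests on~\eqref{eq:span}, which makes the
averaged projection a polynomial in $A$ of degree less than $d$. In a general
sum-rank-metric space~\eqref{eq:span} can fail, and the Ratio-type bound can
exceed the Singleton bound~\cite[Table 3]{AKPZ}. It would be interesting to
determine the spaces with several blocks in which $D=\RT$ still holds.

\begin{thebibliography}{99}

\bibitem{AAR} A.~Abiad, G.~N. Alfarano, and A.~Ravagnani.
Eigenvalue bounds and alternating rank-metric codes. arXiv:2405.09254, 2024.

\bibitem{ACF} A.~Abiad, G.~Coutinho, and M.~A. Fiol.
On the $k$-independence number of graphs.
\emph{Discrete Math.}, 342:2875--2885, 2019.

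\bibitem{ACKJT} A.~Abiad, G.~Coutinho, H.~Kumar, E.~Juliano, and M.~Tait.
Clique and chromatic numbers of graph powers: spectral bounds and anticodes.
arXiv:2610.13852, 2026.

\bibitem{AGKP} A.~Abiad, A.~L. Gavrilyuk, A.~P. Khramova, and I.~Ponomarenko.
A linear programming bound for sum-rank metric codes. arXiv:2406.15926, 2024.

\bibitem{AKPZ} A.~Abiad, A.~P. Khramova, S.~C. Polak, and F.~Zullo.
Semidefinite and linear programming bounds for sum-rank-metric codes and
non-existence results. arXiv:2604.27909, April 2026.

\bibitem{AKR} A.~Abiad, A.~P. Khramova, and A.~Ravagnani.
Eigenvalue bounds for sum-rank-metric codes. arXiv:2307.13613, 2023.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier.
\emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{BGR} E.~Byrne, H.~Gluesing-Luerssen, and A.~Ravagnani.
Fundamental properties of sum-rank-metric codes.
\emph{IEEE Trans. Inform. Theory}, 67:6456--6475, 2021.

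\bibitem{D73} P.~Delsarte.
An algebraic approach to the association schemes of coding theory.
\emph{Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem{D76} P.~Delsarte.
Association schemes and $t$-designs in regular semilattices.
\emph{J. Combin. Theory Ser. A}, 20:230--243, 1976.

\bibitem{D78} P.~Delsarte.
Bilinear forms over a finite field, with applications to coding theory.
\emph{J. Combin. Theory Ser. A}, 25:226--241, 1978.

\bibitem{F20} M.~A. Fiol.
A new class of polynomials from the spectrum of a graph, and its application to
bound the $k$-independence number.
\emph{Linear Algebra Appl.}, 605:1--20, 2020.

\bibitem{G85} E.~M. Gabidulin.
Theory of codes with maximum rank distance.
\emph{Probl. Inf. Transm.}, 21:1--12, 1985.

\bibitem{GMP} J.~Gao, J.~Ma, and O.~Pikhurko.
A note on the Ratio and Inertia Bounds for the $k$-independence number.
arXiv:2606.01761, 2026.

\bibitem{L79} L.~Lov\'asz.
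On the Shannon capacity of a graph.
\emph{IEEE Trans. Inform. Theory}, 25:1--7, 1979.

\bibitem{MP} U.~Mart\'{\i}nez-Pe\~nas.
Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over
any division ring. \emph{J. Algebra}, 504:587--612, 2018.

\bibitem{SW} K.-U. Schmidt and C.~Wei{\ss}.
The linear programming optimum for packings in classical association schemes.
arXiv:2508.12806, 2025.

\bibitem{S79} A.~Schrijver.
A comparison of the Delsarte and Lov\'asz bounds.
\emph{IEEE Trans. Inform. Theory}, 25:425--429, 1979.

\bibitem{W22} C.~Wei{\ss}.
\emph{Linear programming bounds in classical association schemes}.
PhD thesis, Universit\"at Paderborn, 2022.

\end{thebibliography}
\end{document}
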